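# An Output Feedback Stabilizer for Minimum-Phase MIMO Nonlinear Systems with Unknown Invertible Input Gain: Local Stabilizability Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance observers for multi-input multi-output nonlinear systems require the input gain matrix to stay near a nominal one throughout the operating region. We show that such a condition is unnecessary away from the equilibrium. We consider any class of square systems in normal form with a known vector relative degree, uniformly input-to-state stable zero dynamics, and common bounds on the system functions, their first derivatives, and the inverse gain. Suppose that one locally Lipschitz, time-invariant output feedback makes the origin locally asymptotically stable, uniformly over the class. Then a controller of the same kind does so semi-globally, recovers the transient of a prescribed stable minimum-phase nominal model to any accuracy, and retains the local feedback near the origin. In particular, if the origin is an unforced equilibrium and the zero dynamics is uniformly locally exponentially stable, the gain condition of Ha and Back is needed only at the origin. We also show that their controller can produce finite escape when the nominal gain depends on the unmeasured internal state.

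## I. Introduction

High-gain observers turn state feedback into semi-global output feedback [2], [3]. Combined with a disturbance observer, they also make an uncertain plant follow the transient of a nominal closed-loop system [4], [5]. For a single input, the essential prior knowledge about the input gain is its sign. A continuous nonvanishing gain cannot change sign, so this knowledge is needed at only one point of the state space.

For multi-input multi-output (MIMO) systems the situation has appeared to be different. An invertible gain matrix can rotate as the state moves, and existing designs restrict this rotation everywhere in the operating region. A sector condition is used in [5]. The extended high-gain observers of [6], [7] require closeness to a constant matrix. Ha and Back [1] replace the constant matrix by a known function of the state, which may involve the unmeasured state of the zero dynamics. One still needs a good model of the gain at every state. Moreover, as shown in Section IV, their controller can fail when that model depends on the unmeasured state.

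Other methods need less knowledge but give a different conclusion. Universal adaptive controllers [8], [9] use a gain that never returns to its initial value, so the closed-loop origin is not asymptotically stable, and the transient is not prescribed. Periodic controllers give good transients for linear plants with an unknown gain sign [10]. Dither gives practical stabilization by state feedback under unknown control directions [11], and has recently been used for model-free output tracking [12]. These periodic and dithered controllers depend explicitly on time.

We ask what a continuous time-invariant controller must know about the gain in order to stabilize the entire closed-loop state and recover the nominal transient. Our contributions are as follows. First, for minimum-phase systems with an invertible gain and common bounds, we prove that this problem is solvable if and only if the class of plants is locally stabilizable. Second, when the origin is an unforced equilibrium and the zero dynamics is locally exponentially stable, we deduce that a sector condition at the origin alone is enough. Thus, as for a single input, directional information is needed at only one point. Third, we show that the result covers gains whose values, taken as constant gains, cannot be stabilized together by any locally Lipschitz time-invariant controller.

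Several ingredients are borrowed. We use an extended high-gain observer [4] and solve for the input by a fast auxiliary system [13]. That system is a bounded extremum seeking law [14], analyzed by Lie bracket averaging [15]. The transfer to a local controller is a uniting problem [16], for which time-varying solutions [17] and hybrid output feedback solutions with norm estimators [18] are known. The new element is their combination with an internal clock that runs only away from the origin. The clock drives both the probing and the transfer, and afterwards returns to zero, without jumps or an external time signal.

Section II states the problem. Section III gives the controller and its analysis, Section IV contains the examples, and Section V concludes.

**Notation:** We write $[x;y]$ for stacked vectors, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\mathbf i$ for the imaginary unit. Balls are closed and centered at the origin. Relations involving derivatives of Lipschitz functions hold almost everywhere.

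## II. Problem Formulation

Let $\mathcal P$ be a class of plants in the normal form

$$
\begin{aligned}
\dot z&=F_0(z,x)\\
\dot x&=Ax+B\big(F(z,x,t)+G(z,x,t)u\big)\\
y&=Cx ,
\end{aligned}\tag{1}
$$

where $u,y\in\mathbb R^m$, $x\in\mathbb R^\nu$ and $z\in\mathbb R^{n-\nu}$. The triple $(A,B,C)$ describes $m$ chains of integrators of known lengths $\nu_1,\dots,\nu_m$, so that $x_{ij}=y_i^{(j-1)}$. The functions $F_0$, $F$ and $G$ may all vary over $\mathcal P$.

**Assumption 1.** The functions $F_0,F,G$ are $C^1$, and $G$ is invertible. One continuous function of $(z,x)$ bounds the norms of $F_0,F,G,G^{-1}$ and of all first partial derivatives of $F_0,F,G$, for all $t\ge0$ and all plants in $\mathcal P$. $\diamond$

**Assumption 2.** There are $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K$, common to $\mathcal P$, such that the solutions of $\dot z=F_0(z,x)$ with input $x$ satisfy

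$$
\|z(t)\|\le\beta_z(\|z(0)\|,t)+\gamma_z\Big(\sup_{0\le s\le t}\|x(s)\|\Big).\qquad\diamond\tag{2}
$$

The desired behavior is specified by a nominal closed-loop system

$$
\dot{\bar z}_N=\bar F_0(\bar z_N,x_N),\qquad \dot x_N=Ax_N+Bf(\bar z_N,x_N).\tag{3}
$$

**Assumption 3.** The known functions $\bar F_0$ and $f$ are $C^1$, the origin of (3) is globally asymptotically stable, and $\bar F_0$ also satisfies (2). $\diamond$

In [1], $F_0$ and $F$ are known, $\bar F_0=F_0$, and $f=F+\bar GU_r$, where $\bar G$ is a nominal gain and $U_r$ is a nominal feedback. That paper further assumes

$$
\|I-G(z,x,t)\bar G^{-1}(z,x)\|\le\mu<1\quad\text{for all }(z,x,t).\tag{4}
$$

We do not impose (4).

By a *controller* we mean a finite-dimensional time-invariant system

$$
\dot c=f_c(c,y),\qquad u=h_c(c,y)\tag{5}
$$

with $f_c$ and $h_c$ locally Lipschitz. Let $\chi$ collect all states of the plant and the controller. The controller *stabilizes $\mathcal P$ with radius $r$* if there is $\beta\in\mathcal{KL}$ such that

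$$
\|\chi(t)\|\le\beta(\|\chi(t_0)\|,t-t_0),\qquad t\ge t_0\ge0,\tag{6}
$$

for every plant in $\mathcal P$ whenever $\|\chi(t_0)\|\le r$. It is a *local stabilizer* if this holds for some $r>0$, however small.

Our objective is to stabilize $\mathcal P$ with any prescribed radius while keeping $x(t)$ close to $x_N(t)$ for all time. The existence of a local stabilizer is clearly necessary.

## III. Main Result

We first describe the controller and state the theorem. The parameters are then selected in the course of the stability analysis.

### A. Proposed Controller

Let (5) be a local stabilizer. We extend it as follows:

$$
\begin{aligned}
\dot q_{ij}&=q_{i,j+1}+a_{ij}\tau^{-j}(y_i-q_{i1}),\qquad j=1,\dots,\nu_i+1\\
\dot{\bar z}&=\bar F_0(\bar z,\hat x),\qquad \hat x=\phi(q_x),\qquad \hat e=q_Y-f(\bar z,\hat x)\\
\dot c&=(1-\lambda_c)f_c(c,y)-\lambda_c\,c\\
\dot w_k&=-w_k+\lambda_w\sqrt{2\alpha k\omega}\,\cos\big(k\omega\theta+\|\hat e\|^2\big),\qquad k=1,\dots,m\\
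\dot\rho&=-\rho+\|\hat x\|^2\\
\dot\theta&=\lambda_\theta-(1-\lambda_\theta)\tanh\theta\\
u&=h_c(c,y)+w .
\end{aligned}\tag{7}
$$

Here $i=1,\dots,m$ and $q_{i,\nu_i+2}=0$. The vector $q_x$ collects the $q_{ij}$ with $j\le\nu_i$, and $q_Y$ collects the $q_{i,\nu_i+1}$. Each polynomial $s^{\nu_i+1}+a_{i1}s^{\nu_i}+\dots+a_{i,\nu_i+1}$ is Hurwitz, and $\phi$ is a smooth bounded saturation function.

Fix a smooth function $\lambda:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The three gates in (7) are

$$
\lambda_c=\lambda\Big(\frac{\|c\|^2}{\delta(\theta)}\Big),\quad
\lambda_w=\lambda\Big(\frac{\|\hat e\|^2}{\delta(\theta)}\Big),\quad
\lambda_\theta=\lambda\Big(\frac{\|[\hat x;\bar z;c;w;\hat e;\rho]\|^2}{\delta_3}\Big).\tag{8}
$$

The thresholds satisfy $0<8\delta_3\le\delta_2\le\delta_1\le1$. The function $\delta:\mathbb R\to[\delta_2,\delta_1]$ is smooth, has period $2T+2$, and satisfies

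$$
\delta=\delta_2\ \text{ on }[0,T],\qquad \delta=\delta_1\ \text{ on }[T+\delta_2/M,\;2T+1],\tag{9}
$$

where $M\ge1$ is the constant in (13) below. The parameters are chosen in the order $\phi,\delta_1,\delta_2,T,\delta_3,\alpha,\omega,\tau$.

**Remark 1.** The signal $\hat e$ estimates the mismatch between the plant and the nominal model. When it exceeds the threshold, the oscillation in $\dot w$ acts on average as gradient descent on its squared norm, for any invertible gain. A long phase with the tight threshold $\delta_2$ brings the state into the region where the local stabilizer works. The following phase with the loose threshold $\delta_1$ lets that stabilizer act alone, until the state is too small to reach even the tight threshold. The memory $\rho$ keeps the clock $\theta$ running until the unmeasured state $z$ is small as well. $\diamond$

**Theorem 1.** *Let Assumptions 1–3 hold, and let (5) be a local stabilizer of $\mathcal P$. For each $r>0$ there is a constant $M$ such that, for each $\epsilon\in(0,1]$, the parameters of (7) can be chosen so that the following hold for all sufficiently small $\tau>0$.*

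*(i) For every plant in $\mathcal P$ and every $\|\chi(0)\|\le r$, let $[\bar z_N;x_N]$ be the solution of (3) starting from $[\bar z(0);x(0)]$. Then*

$$
\|[\bar z(t);x(t)]-[\bar z_N(t);x_N(t)]\|\le\epsilon,\qquad\|u(t)\|\le M,\qquad t\ge0.\tag{10}
$$

*Moreover, $\|u(t)-u^*(t)\|\le\epsilon$ for $t\ge\epsilon$, where $u^*=G^{-1}(z,x,t)\big(f(\bar z,x)-F(z,x,t)\big)$.*

*(ii) The controller (7) stabilizes $\mathcal P$ with radius $r$.*

*(iii) In a neighborhood of $\chi=0$ one has $\dot c=f_c(c,y)$, $\dot w=-w$ and $u=h_c(c,y)+w$.*

*Consequently, under Assumptions 1–3, $\mathcal P$ can be stabilized semi-globally with recovery of the nominal transient if and only if it has a local stabilizer.* $\square$

The controller (7) is smooth whenever $f_c,h_c,\bar F_0,f$ are smooth, and its order does not depend on $r$ or $\epsilon$. The next result gives an explicit sufficient condition.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $F(0,0,t)\equiv0$ and that $\dot z=F_0(z,0)$ is locally exponentially stable, with constants common to $\mathcal P$. Suppose also that one constant matrix $K_0$ satisfies*

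$$
v^\top G(0,0,t)K_0v\ge\|v\|^2\tag{11}
$$

*for all $v\in\mathbb R^m$, all $t\ge0$ and all plants. Then $\mathcal P$ has a linear local stabilizer, and the conclusions of Theorem 1 hold.* $\square$

Condition (4) at the single point $(z,x)=(0,0)$ implies (11), with $K_0=\bar G^{-1}(0,0)/(1-\mu)$.

### B. Stability Analysis of the Closed-Loop System

All constants below are common to $\mathcal P$. Since the assumptions are uniform in time, we take $t_0=0$. We begin with a uniform version of a standard total stability estimate.

**Lemma 1.** *Given $r,L>0$, $\beta\in\mathcal{KL}$ and $\epsilon\in(0,1]$, there is $\Delta>0$ with the following property. Let $\dot\chi=X(\chi,t)$ satisfy (6) with radius $r$, and let $X(\cdot,t)$ have Lipschitz constant $L$ on the ball of radius $\beta(r,0)+1$. Suppose that the integral of $\|g\|$ over each unit interval is at most $\Delta$. Then solutions of $\dot\chi=X$ and $\dot\chi=X+g(t)$ that start at the same point of the ball of radius $r$ remain within $\epsilon$ of each other.*

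*Proof.* Choose $0<\epsilon_1\le\min\{r,\epsilon/4\}$ with $\beta(\epsilon_1,0)\le\epsilon/4$, and a positive integer $T_0$ with $\beta(r,T_0)\le\epsilon_1/2$. Put $\Delta=\epsilon_1\exp(-LT_0)/(2T_0)$.

Consider a perturbed solution that starts in the ball of radius $r$. By Gronwall's inequality, for a time $T_0$ it stays within $\epsilon_1/2$ of the unperturbed solution with the same starting point. It therefore ends in the ball of radius $\epsilon_1$. Repeating the argument shows that its norm is at most $\epsilon/4+\epsilon_1/2$ after the first interval. The original unperturbed solution has norm at most $\epsilon_1/2$ there. $\blacksquare$

Along a solution of (1) and (7) with $\|\chi(0)\|\le r$, define

$$
e=F+Gu-f(\bar z,x)=Gw+d,\qquad d=F+Gh_c(c,y)-f(\bar z,x),\qquad J=\|e\|^2.\tag{12}
$$

Let $J_0$ be a common upper bound for $J(0)$. Let $\bar\beta$ be a $\mathcal{KL}$ bound for (3), put $l=\bar\beta(r,0)+1$, and take $\phi$ equal to the identity on the ball of radius $l+1$. Denote by $[0,T^*)$ the maximal interval on which the solution exists and

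$$
\|[\bar z;x]\|<l,\qquad J<J_0+5 .
$$

On this interval, (2) bounds $z$. Since $\dot c=-c$ when $\|c\|^2\ge2$, we have $\|c\|^2\le\max\{r^2,2\}$. Hence $d$, $w=G^{-1}(e-d)$ and $u$ are bounded. So are $\dot z,\dot x,\dot{\bar z},\dot c$, and therefore the total derivatives $\dot G$ and $\dot d$. None of these bounds involves $\dot w$.

There is thus $M\ge1$, **independent of $\epsilon,\delta_1,\delta_2,\delta_3,T,\alpha,\omega,\tau$**, that bounds on $[0,T^*)$ each of

$$
\begin{gathered}
\|z\|,\ \|c\|^2,\ \|w\|,\ \|u\|,\ J,\ \|G\|,\ \|G^{-1}\|,\ \|\dot x\|,\ \|\dot G\|,\ \|\dot d\|,\\
\Big|\tfrac{d}{dt}\|c\|^2\Big|,\qquad 1+\big|2e^\top(\dot Gw+\dot d-Gw)\big| .
\end{gathered}\tag{13}
$$

The origin is an equilibrium both of (3) and of (1) with (5), so $d$ vanishes there. After enlarging $M$, we also have

$$
\|d\|\le M\|[z;x;c;\bar z]\|.\tag{14}
$$

**Lemma 2.** *Fix all parameters except $\tau$. For every sufficiently small $\iota>0$ there is $\tau^*>0$ such that, for $\tau<\tau^*$ and $t<T^*$,*

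$$
J(t)\le J_0+1\ \text{ if }t\le\iota,\qquad \|\hat x-x\|\le\iota\ \text{ and }\ \|\hat e-e\|\le\iota\ \text{ if }t\ge\iota.\tag{15}
$$

*Proof.* The cosine and the gate in (7) are bounded, so $\dot w$ is bounded independently of $\tau$. The same is then true of $\dot J$, which gives the first claim, and of $\dot Y$, where $Y=e+f(\bar z,x)$.

Put $x_{i,\nu_i+1}=Y_i$ and $\xi_{ij}=(q_{ij}-x_{ij})/\tau^{\nu_i+1-j}$. Then

$$
\tau\dot\xi=A_\xi\xi-\tau B_\xi\dot Y
$$

with constant matrices $A_\xi,B_\xi$, and $A_\xi$ is Hurwitz. For $\tau\le1$ this gives

$$
\|\xi(t)\|\le\kappa_1\big(\tau^{-\nu}\exp(-\kappa_2t/\tau)+\tau\big),
$$

with $\kappa_1,\kappa_2>0$ independent of $\tau$. The bound tends to zero with $\tau$, uniformly for $t\ge\iota$. Once it is below $1$, the saturation $\phi$ is inactive, and both estimation errors are bounded by a constant times $\|\xi\|$. $\blacksquare$

The next lemma shows that the oscillation reduces $J$ whatever the direction of $G$, even though the clock may stop or run backwards.

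**Lemma 3.** *Let $K=(M+1)/\delta_1$ and $\alpha\ge M^2(M+K)/(8\delta_2)$. For all sufficiently large $\omega$ the following holds. If (15) is satisfied with $\iota\le\min\{\delta_3,1/\omega\}$, there is an absolutely continuous function $\tilde J$ on $[\iota,T^*)$ such that*

$$
|\tilde J-J|\le\delta_2,\qquad\dot{\tilde J}\le M,\qquad \dot{\tilde J}\le-K\ \text{ whenever }J\ge2\delta(\theta).\tag{16}
$$

*Proof.* Regard $G$, $d$ and $\delta(\theta)$ as functions of time along the given solution. Their derivatives are bounded independently of $\omega$ and $\tau$, by (13) and $|\dot\theta|\le1$. Set

$$
J(t,w)=\|G(t)w+d(t)\|^2,\qquad\Lambda(t,w)=\lambda\big(J(t,w)/\delta(\theta(t))\big).
$$

For $0<|k|\le m$, define the operators

$$
L_k\varphi=\sqrt{\alpha|k|/2}\;\Lambda\,\exp\big(\mathbf i\,\mathrm{sgn}(k)J\big)\,\frac{\partial\varphi}{\partial w_{|k|}} .
$$

Write $E_k=\exp(\mathbf ik\omega\theta)$ for any integer $k$. In this proof the constants in $O(\cdot)$ do not depend on $\omega$ or $\tau$.

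Replacing $\|\hat e\|^2$ by $J$ in the equation for $\dot w$, including its gate, causes an error $O(\sqrt\omega\,\iota)=O(\omega^{-1/2})$. Hence every fixed smooth function $\varphi$ of $(w,G,d,\delta)$ satisfies

$$
\dot\varphi=\sqrt\omega\sum_kE_kL_k\varphi+\frac{\partial\varphi}{\partial t}-\frac{\partial\varphi}{\partial w}w+O(\omega^{-1/2}).\tag{17}
$$

Define the real function

$$
\tilde J=J-\frac1{\sqrt\omega}\sum_k\frac{E_k\,L_kJ}{\mathbf ik}-\frac1\omega\sum_{k+k'\ne0}\frac{E_{k+k'}\,L_{k'}L_kJ}{k(k+k')}.
$$

Clearly $\tilde J-J=O(\omega^{-1/2})$.

If $\Lambda\ne0$, then $J>\delta_2$. Since $\iota\le\sqrt{\delta_2}/2$, this gives $\|\hat e\|^2\ge\delta_2/4\ge2\delta_3$, and so $\dot\theta=1$. Both $L_kJ$ and $L_{k'}L_kJ$ contain the factor $\Lambda$. We may therefore use $\dot E_k=\mathbf ik\omega E_k$ when differentiating $\tilde J$.

Apply (17) to $J$, $L_kJ$ and $L_{k'}L_kJ$. The terms of order $\sqrt\omega$ cancel, as do the terms of order one with $k+k'\neq0$. What remains is

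$$
\dot{\tilde J}=2e^\top(\dot Gw+\dot d-Gw)-\sum_k\frac{L_{-k}L_kJ}{\mathbf ik}+O(\omega^{-1/2}).
$$

For $k>0$, the terms with indices $k$ and $-k$ in the sum add up to

$$
\frac2k\,\mathrm{Im}\,(L_{-k}L_kJ)=\alpha\Lambda^2\Big(\frac{\partial J}{\partial w_k}\Big)^2 .
$$

Since $\|\partial J/\partial w\|^2=4\|G^\top e\|^2\ge4J/M^2$, we obtain

$$
\dot{\tilde J}\le M-1-\frac{4\alpha}{M^2}\Lambda^2J+O(\omega^{-1/2}).
$$

If $J\ge2\delta(\theta)$, then $\Lambda=1$ and $J\ge2\delta_2$. Thus (16) holds for large $\omega$. $\blacksquare$

From now on $\alpha,\omega,\iota,\tau$ are chosen as in Lemmas 2 and 3. Suppose that $\delta(\theta(t))\le\delta_j$ on $[t_1,t_2]\subset[\iota,T^*)$, where $j\in\{1,2\}$. By (16), $\tilde J$ decreases at rate at least $K$ whenever $\tilde J\ge3\delta_j$. Hence

$$
\tilde J(t)\le\max\{\tilde J(t_1)-K(t-t_1),\,3\delta_j\},\qquad t\in[t_1,t_2].\tag{18}
$$

Because $\tilde J\le M+1$, it follows that $\tilde J\le3\delta_j$ and $J\le4\delta_j$ on $[t_1+\delta_1,t_2]$.

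**Lemma 4.** *There is $\delta_1\in(0,1]$, independent of $\delta_2$, $T$ and $\delta_3$, for which $T^*=\infty$ and Theorem 1(i) holds.*

*Proof.* Use (15), and (18) with $j=1$ and $t_1=\iota$. They give $J\le J_0+4$ on $[0,T^*)$ and $J\le4\delta_1$ on $[2\delta_1,T^*)$.

The pair $[\bar z;x]$ solves (3) with the additive perturbation

$$
g=\big[\bar F_0(\bar z,\hat x)-\bar F_0(\bar z,x);\;Be\big],\tag{19}
$$

which we extend by zero after $T^*$. It is $O(1)$ on $[0,2\delta_1]$ and $O(\sqrt{\delta_1})$ afterwards, with constants independent of $\delta_1$ and of the later parameters. For small $\delta_1$, Lemma 1 bounds the distance to the nominal solution by $\epsilon/2$. In particular, $\|[\bar z;x]\|\le l-1/2$.

Both inequalities defining $T^*$ therefore hold with a margin. The states $q$ and $\rho$ belong to stable linear filters with bounded inputs, and $|\dot\theta|\le1$. Hence $T^*=\infty$, and (10) holds. Finally, $u-u^*=G^{-1}e$, so the last claim follows if $2\delta_1\le\epsilon$ and $2M\sqrt{\delta_1}\le\epsilon$. $\blacksquare$

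We turn to convergence. Put $\zeta=[z;x;c;w;\bar z]$ and $\tilde x=\hat x-x$. While $\lambda_c=\lambda_w=0$, the vector $\zeta$ obeys (1) together with

$$
u=h_c(c,y)+w,\quad\dot c=f_c(c,y),\quad\dot w=-w,\quad\dot{\bar z}=\bar F_0(\bar z,x+\tilde x).\tag{20}
$$

**Lemma 5.** *There are $r_1>0$, $\beta_1\in\mathcal{KL}$ and $\gamma_1\in\mathcal K$ such that every solution of (1), (20) with $\|\zeta(t_1)\|\le r_1$ satisfies*

$$
\|\zeta(t)\|\le\beta_1(\|\zeta(t_1)\|,t-t_1)+\gamma_1\Big(\sup_{[t_1,t]}\|\tilde x\|\Big).\tag{21}
$$

*The subvector $[z;x;c;w]$ satisfies the same bound without the last term.*

*Proof.* The vector $[z;x;c]$ solves the closed loop (1), (5) with the perturbation $BGw$ in its $x$-equation, and $w$ decays exponentially. Lemma 1 gives uniform stability of $[z;x;c;w]=0$. In particular, for small $r_1$, the vector $[z;x;c]$ stays within the radius of the local stabilizer. Applying Lemma 1 again from a later time, at which $w$ is as small as desired, gives uniform attractivity.

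These two properties yield a $\mathcal{KL}$ bound [19, Lemma 4.5]. The bound for $\bar z$ follows by applying (2) successively to the two halves of $[t_1,t]$. $\blacksquare$

**Lemma 6.** *The solutions in Lemma 4 have the following properties. The numbers provided do not depend on $T,\alpha,\omega,\tau$.*

*(a) For each $\delta'>0$ there is $\sigma(\delta')\in(0,r_1]$ with this property. If $\iota\le\sigma(\delta')$, $t_1\ge1$, $\|\zeta(t_1)\|\le\sigma(\delta')$, and $\delta(\theta)\ge\delta'$ on $[t_1,t_2]$, then $\lambda_c=\lambda_w=0$ on $[t_1,t_2]$.*

*(b) For each $\sigma>0$ there are $\delta'\in(0,\delta_1]$ and $T'>0$ with this property. If $\iota\le\delta'$, $t\ge T'+1$, $J\le5\delta'$ on $[t-T',t]$, and $\|c(t)\|^2\le3\delta'$, then $\|\zeta(t)\|\le\sigma$.*

*(c) For each $\sigma>0$ and each sufficiently small $\delta_3$ there is $T''\ge1$ such that $\|\zeta(t)\|\le\sigma$ whenever $t\ge T''$ and $\lambda_\theta(t)<1$.*

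*Proof.* (a) By (12)–(15), $\|\hat e\|\le2M\|\zeta\|+\iota$. Choose $\sigma=\sigma(\delta')\le r_1$ with

$$
2M\big(\beta_1(\sigma,0)+\gamma_1(\sigma)\big)+\sigma<\sqrt{\delta'} .
$$

At $t_1$, both $\|\hat e\|$ and $\|c\|$ are below $\sqrt{\delta'}$. As long as they remain so, (20) applies, and (21) bounds them by the left side of this inequality. They can therefore never reach $\sqrt{\delta'}$ on $[t_1,t_2]$.

(b) On $[t-T',t]$ the perturbation (19) is $O(\sqrt{\delta'})$. Given $\epsilon'>0$, apply Lemma 1 to (3) with radius $l$. For small $\delta'$, it shows that on the second half of this interval

$$
\|[\bar z;x]\|\le b:=\bar\beta(l,T'/2)+\epsilon' .
$$

Then (2) gives $\|z(t)\|\le\beta_z(M,T'/2)+\gamma_z(b)$. Also $\|w\|\le M(\|e\|+\|d\|)$, with $d$ bounded by (14). All components of $\zeta(t)$ are thus as small as desired if $T'$ is large and $\epsilon',\delta'$ are small.

(c) Choose $T_z>0$ with $\beta_z(M,T_z)\le\sigma/4$, and take $T''\ge T_z+1$ with $r\exp(-T'')\le\sqrt{\delta_3}$. If $\lambda_\theta(t)<1$, then

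$$
\|[\hat x;\bar z;c;w;\rho](t)\|<\sqrt{2\delta_3}.
$$

Since $\iota\le\delta_3$, we get $\|[x;\bar z;c;w](t)\|\le\sigma/2$ for small $\delta_3$. For $t\ge T''$, the equation for $\rho$ gives

$$
\int_{t-T_z}^t\|\hat x(s)\|^2ds\le\exp(T_z)\big(\rho(t)+r\exp(-t)\big)\le3\exp(T_z)\sqrt{\delta_3}.
$$

On this interval $\|\hat x-x\|\le\delta_3$ and $\|\dot x\|\le M$. Hence the supremum of $\|x\|$ over it is bounded by a quantity that tends to zero with $\delta_3$. By (2), $\|z(t)\|\le\sigma/2$ for small $\delta_3$. $\blacksquare$

*Proof of Theorem 1.* Select the parameters as follows.

1. Take $\delta_1$ from Lemma 4, and put $\sigma_1=\sigma(\delta_1)$.
2. Take $\delta_2=\delta'$ and $T'$ from Lemma 6(b) with $\sigma=\sigma_1$, and put $\sigma_2=\sigma(\delta_2)$.
3. Take $T\ge T'+1$ with $M\exp(-2T)\le2\delta_2$ and $\beta_1(\sigma_1,T)\le\sigma_2/2$. Fix $\delta(\cdot)$ as in (9).
4. Take $\delta_3\le\delta_2/8$ and $T''$ from Lemma 6(c) with $\sigma=\sigma_2$.
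5. Take $\alpha$ and $\omega$ from Lemma 3.
6. Apply Lemma 2 with $\iota\le\min\{\delta_3,1/\omega,\sigma_1,\sigma_2\}$ so small that $\gamma_1(\iota)\le\sigma_2/2$, and take $\tau<\tau^*$.

Part (i) is Lemma 4. Near $\chi=0$ all three gates vanish, which proves (iii). In that neighborhood the closed loop is a cascade. The subsystem $[z;x;c;w]$ of Lemma 5 drives the stable filter $q$, which drives $\bar z$ and $\rho$, while $\dot\theta=-\tanh\theta$. The origin is therefore uniformly stable.

We claim that

$$
\|\zeta(t_*)\|\le\sigma_2\quad\text{for some }t_*\in[T'',\,T''+4T+4].\tag{22}
$$

Suppose not. By Lemma 6(c), $\dot\theta=1$ throughout this interval. There is then $t_1\in[T'',T''+2T+2]$ at which $\theta$ is a multiple of the period of $\delta$.

On $[t_1,t_1+T]$ the threshold is $\delta_2$. By (18), $\tilde J\le3\delta_2$ on $[t_1+1,t_1+T]$. Moreover, $\dot c=-c$ whenever $\|c\|^2\ge2\delta_2$, so $\|c(t_1+T)\|^2\le2\delta_2$.

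Put $t_2=t_1+T+\delta_2/M$. Between $t_1+T$ and $t_2$, each of $\tilde J$ and $\|c\|^2$ increases by at most $\delta_2$. Thus $J\le5\delta_2$ on $[t_1+1,t_2]$ and $\|c(t_2)\|^2\le3\delta_2$. Lemma 6(b) gives $\|\zeta(t_2)\|\le\sigma_1$.

On $[t_2,t_2+T]$ the threshold is $\delta_1$. Lemma 6(a) and (21) now yield

$$
\|\zeta(t_2+T)\|\le\beta_1(\sigma_1,T)+\gamma_1(\iota)\le\sigma_2 .
$$

Since $t_2+T\le T''+4T+3$, this is a contradiction, and (22) is proved.

The threshold is always at least $\delta_2$. By (22) and Lemma 6(a), $\lambda_c=\lambda_w=0$ for all $t\ge t_*$, regardless of the later motion of $\theta$. Lemma 5 then gives $[z;x;c;w]\to0$. In turn $q$, $\hat x$, $\bar z$, $\rho$ and $\hat e$ tend to zero. All these signals are bounded, and converge, uniformly over the plants and initial states.

Consequently there is a common time $T_f$ after which $\lambda_\theta=0$. Since $|\theta(T_f)|\le r+T_f$ and $\dot\theta=-\tanh\theta$ afterwards, $\theta$ is also uniformly bounded and tends to zero uniformly. Uniform stability, boundedness and attractivity give (6), which proves (ii).

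For the converse in the final assertion, any controller satisfying (ii) is itself a local stabilizer. $\blacksquare$

*Proof of Corollary 1.* We use the standard local high-gain construction. Put $s_i=(d/dt+1)^{\nu_i-1}y_i$, which is a linear function of $x$. Let $\eta$ collect $z$ and the $x_{ij}$ with $j<\nu_i$.

For $s=0$, the $\eta$-dynamics is a cascade of a Hurwitz linear system and the zero dynamics, so it is locally exponentially stable with common constants. The converse theorem [19, Theorem 4.14] provides a function $V(\eta)$ with common quadratic bounds such that, near the origin,

$$
\dot V\le-\|\eta\|^2+\kappa\|\eta\|\|s\|.
$$

Furthermore, $\dot s=Gu+O(\|[\eta;s]\|)$. By (11) and Assumption 1, $v^\top GK_0v\ge\|v\|^2/2$ on a common neighborhood of the origin. With $u=-\ell K_0s$ and $\ell$ large, the function $W=V+\|s\|^2$ therefore satisfies $\dot W\le-\frac12\|[\eta;s]\|^2$.

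Now compute $s$ from a linear high-gain observer of order $\nu$ with time constant $\tau_0\le1$. Its scaled error obeys

$$
\tau_0\dot\xi_0=A_0\xi_0-\tau_0B(F+Gu),
$$

where $A_0$ is Hurwitz and $F+Gu=O(\|[\eta;s;\xi_0]\|)$. The error adds $O(\|s\|\|\xi_0\|)$ to $\dot W$. Let $P_0A_0+A_0^\top P_0=-I$. For small $\tau_0$, the function $W+\xi_0^\top P_0\xi_0$ proves local exponential stability, uniformly over $\mathcal P$. $\blacksquare$

**Remark 2.** The conclusion stated in [1, Theorem 1] is weaker than (ii): trajectories are bounded and $x$ is ultimately small. Under Assumptions 1–3 this can be obtained without a local stabilizer. In (7), omit $c$ and $\rho$, set $u=w$ and $\delta\equiv\delta_1=\delta_2$, and let $\omega\theta$ be the phase of a harmonic oscillator of frequency $\omega$ centered outside the ball of initial states. Then $\dot\theta\equiv1$, Lemmas 2–4 apply, and all controller states are bounded. The origin, however, is no longer an equilibrium. $\diamond$

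## IV. Examples

In this section $m=2$, and $R(\psi)$ denotes the planar rotation through the angle $\psi$.

### A. A Nominal Gain That Depends on the Unmeasured State

Consider

$$
\dot z=-z,\qquad\dot x=F(x)+R(\psi(z))u,\qquad y=x,\qquad F(x)=[x_1^3;0],\tag{23}
$$

where $\psi$ is smooth, $\psi(0)=0$, and $\psi(z)=\pi$ for $z\ge1$. Take $\bar G=G$ and $U_r=-\bar G^{-1}(F(x)+x)$. All three assumptions of [1] hold, with no uncertainty at all.

**Proposition 1.** *Apply the controller of [1] to (23), with any positive filter coefficients, any $\tau>0$, and componentwise or radial saturations $\phi,\Phi$ of any level. Start the controller at zero, and let $z(0)=2$ and $x(0)=[1;0]$. Then the solution escapes to infinity no later than $t=1/2$.*

*Proof.* The controller's copy $\bar z$ stays at zero, so it uses $\bar G=I$. The true gain is $-I$ for $t\le\ln2$. Let $a>0$ be the filter coefficient of the first channel, and let $p,q$ be the filter states of [1]. With $\eta=p-\dot q$, the first channel obeys

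$$
\begin{aligned}
\dot x_1&=x_1^3-u_1,\qquad\tau\dot q_1=a(x_1-q_1),\qquad\tau\dot\eta_1=a(-\eta_1+2u_1-x_1^3),\\
u_1&=\Phi_1\big(\eta+F(\phi(q))\big)-\phi_1(q)^3-\phi_1(q),
\end{aligned}
$$

and $\eta_1(0)=-a/\tau<0$.

The first component of each saturation lies between zero and the first component of its argument. As long as $x_1>0$ and $\eta_1<0$, we therefore have $q_1\ge0$ and $u_1\le0$. This gives $\dot x_1\ge x_1^3$ and $\tau\dot\eta_1\le-a\eta_1$, so both strict inequalities persist. Hence $x_1(t)\ge(1-2t)^{-1/2}$ while the solution exists, and $1/2<\ln2$. $\blacksquare$

Thus [1, Theorem 1] does not hold as stated. The proof of Lemma 3 in that paper applies (4) to $G(z,x,t)\bar G^{-1}(\bar z,x)$, although $\bar z$ need not equal $z$. This difficulty does not arise when $\bar G$ is independent of $z$. Corollary 1 covers (23) with $K_0=I$.

### B. A Vehicle with Unknown Thrust Direction

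Motivated by the satellite in [1], consider the planar point mass

$$
\dot z=F_0(z,x),\qquad\ddot y=F(z,x,t)+\frac1{\mathsf m}R(\psi(z,x,t))u .\tag{24}
$$

The mass lies in $[\mathsf m_1,\mathsf m_2]\subset(0,\infty)$. Suppose that Assumptions 1 and 2 hold, that $F_0$ and $F$ are as in Corollary 1, and that

$$
|\psi(0,0,t)|\le\psi_0<\pi/2 .
$$

Then (11) holds with $K_0=(\mathsf m_2/\cos\psi_0)I$, and Theorem 1 applies for any nominal model satisfying Assumption 3.

Away from the origin, the thrust direction may make full turns as an unknown function of the unmeasured state. The class may contain two plants with opposite gains at the same state, in which case no nominal gain, constant or nonlinear, satisfies (4). The next proposition shows that the frozen gains cannot even be stabilized together.

**Proposition 2.** *The class of plants $\ddot y=R(\psi)u$, with constant $\psi\in[0,2\pi]$, has no local stabilizer.*

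*Proof.* We use the classical homotopy for asymptotically stable vector fields, in the parametric form noted in [20]. Suppose that a local stabilizer exists. Its closed-loop vector field on $\mathbb R^N$ has the form $D_\psi X(\chi)$, where $X$ is independent of $\psi$ and $D_\psi$ rotates the two velocity coordinates. Let $\varphi_\psi^t$ be its flow.

On a small sphere about the origin, consider

$$
\frac{\varphi_\psi^t(\chi)-\chi}{t},
$$

with value $D_\psi X(\chi)$ at $t=0$. This map is continuous in $(t,\psi,\chi)$. It never vanishes, because (6) excludes equilibria and periodic points on the sphere. At a common large time, $\varphi_\psi^t(\chi)$ lies strictly inside the sphere, so the map can be deformed further to $-\chi$ without vanishing.

Multiply this homotopy by $-D_\psi^{-1}$ and normalize. It follows that the map

$$
S^1\times S^{N-1}\to S^{N-1},\qquad(\psi,\chi)\mapsto D_\psi^{-1}\chi,
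$$

is homotopic to a map independent of $\psi$. Its Hopf construction is then zero in $\pi_{N+1}(S^N)$. But for one full rotation this construction is, up to sign, the $(N-2)$-fold suspension of the Hopf map, which is nonzero for every $N\ge2$ [21]. $\blacksquare$

The hypothesis of local stabilizability in Theorem 1 therefore cannot be removed. Proposition 2 also shows that the result for (24) cannot be obtained from a time-invariant design that stabilizes every frozen value of the gain.

## V. Conclusions

For square systems in normal form with input-to-state stable zero dynamics and an invertible gain, under the common bounds of Assumptions 1 and 2, semi-global time-invariant stabilization with transient recovery is equivalent to local stabilization. Apart from these bounds, only the behavior of the plants near the equilibrium matters. No model of the gain is needed elsewhere, and after an arbitrarily short initial interval the input is close to the one that exact knowledge of the plant would produce.

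The construction uses fast probing and a still faster observer, and we have not tried to keep their bandwidths small. Measurement noise, actuator dynamics, and practical tuning rules remain to be studied.
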